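\documentclass[final]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\T}{\mathsf{T}}
\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dv}{\operatorname{div}}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}

\title{A Convex, Compound-Free Characterization of $k$-Contraction in a Generalized Lurie System on a Compact Set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A generalized Lurie system (GLS) is a nonlinear plant of order $n$ in feedback with a static nonlinearity. Ofir, Slotine and Margaliot gave a sufficient condition for its $k$-contraction, which is neither necessary nor convex in the unknown metric. We replace it by an $n\times n$ Lyapunov inequality and a trace inequality. These contain the earlier condition, use no compound matrices, and allow real $k$. Once a weight matrix and a scalar function are fixed, they are state-dependent linear matrix inequalities (LMIs). If the closed-loop Jacobian is bounded, they are also necessary, with an arbitrarily small loss of rate, even when the weight is fixed to be the identity. On a compact invariant set we also eliminate the scalar function, and characterize $k$-contraction by one jointly convex system of state-dependent LMIs of order at most $2n$. Their number is polynomial in $n$ and in the ratio of the Jacobian bound to the contraction rate.
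\end{abstract}

\section{Introduction}

Contraction theory~\cite{LS} deduces global properties of a nonlinear system from inequalities on its Jacobian. Much of its practical value comes from two facts: contraction can be certified by a metric, and the search for this metric is a convex problem. However, a contracting system has at most one equilibrium.

Multi-stable systems can be studied using $k$-contraction~\cite{WKM}, which originates in the work of Muldowney~\cite{Mul} and asks that $k$-dimensional volumes decay exponentially. Bounded solutions of a time-invariant $2$-contracting system on a convex domain converge to equilibria~\cite{LM}. Non-integer values of $k$ give bounds on the dimension of attractors~\cite{BLR,WPMS}.

For a Lurie system, i.e., a linear plant with a static nonlinear feedback, a sufficient condition for $k$-contraction was found in~\cite{OOM}. A small-gain condition for $2$-contraction of more general loops appears in~\cite{AMIT}. Our starting point is the theorem of Ofir, Slotine and Margaliot~\cite[Thm.~1]{OSM} for a \emph{generalized Lurie system} (GLS), in which the plant is nonlinear too. It bounds the sum of the $k$ largest eigenvalues of a Riccati expression in a state-dependent metric. This condition is not necessary, and the set of metrics that satisfy it need not be convex.

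Other known conditions each lack one of three desirable properties. Matveev and Pogromsky~\cite[Thm.~V.1]{MP} recently proved that, on a compact invariant set that is the closure of its interior, an eigenvalue-sum condition in a suitable metric is necessary and sufficient. That condition is \emph{not convex}. Convex and sharp conditions are available if one works with $k$-compounds~\cite{PG}, but these have \emph{dimension $\binom nk$}. The conditions in~\cite{Dalin,Cecilia,QA} avoid compounds, but for nonlinear systems they are \emph{only sufficient}.

Here we obtain necessity, convexity and freedom from compounds together, which to our knowledge is new for nonlinear systems.
\begin{itemize}
\item Thm.~\ref{thm:main} gives a sufficient condition that contains~\cite[Thm.~1]{OSM}. It involves a weight matrix $D$ and a scalar function $\nu$, and is a state-dependent LMI in all the other unknowns. When the closed-loop Jacobian is bounded, the condition is necessary \emph{with $D$ fixed in advance}. One may take $D=I_n$ or, under controllability and boundedness assumptions, the input matrix of the plant. The best certified rate is then a concave function of $\nu$, and its supremum is the true rate.
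\item Thm.~\ref{thm:joint} removes $\nu$ on a compact invariant set. If the Jacobian is bounded by $L$, then $k$-contraction with rate $\eta_0$ is certified, with rate $\eta_0/2$, by a jointly convex system of $O((nL/\eta_0)^3)$ state-dependent LMIs of order at most $2n$.
\end{itemize}
In both results, necessity refers to a given feedback function, on which the certificate may depend.

The idea comes from a classical fact in linear control: the least energy needed to stabilize a linear system is determined by the sum of its unstable eigenvalues, whatever the actuators are. See~\cite{BMF}, and~\cite{Igl} for a related time-varying result. We prove a version of this fact that is uniform over all trajectories of a nonlinear system. We also use the variational formula for a sum of eigenvalues~\cite{OW}, Leonov's device of adding the derivative of a scalar function~\cite{BLR}, and the dual metrics of~\cite{MS}.

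Throughout, $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ the induced norm. Singular values $\sigma_i(\cdot)$, and eigenvalues $\lambda_i(\cdot)$ of symmetric matrices, are in decreasing order. We write $\preceq$ and $\prec$ for the semidefinite and definite orders, and $H_+$ for the positive part of a symmetric matrix $H$. Unless stated otherwise, $k$ is a real number with $1\le k\le n$.

\section{Preliminaries}

\subsection{Compound matrices}

The compound $W^{(j)}$ is the matrix of all $j$-minors of $W$. If $W$ has $j$ columns, then $|W^{(j)}|=\det(W^\T W)^{1/2}$ is the volume of the parallelotope that they span. For an invertible $X\in\R^{n\times n}$, let $\omega_0(X):=1$ and
\[
\omega_j(X):=\sigma_1(X)\cdots\sigma_j(X)=\max_{W^\T W=I_j}|(XW)^{(j)}| .
\]
Then $\omega_j(X)=\|X^{(j)}\|$, so $\omega_j$ is submultiplicative. Between integers, define $\log\omega_k(X)$ by linear interpolation. This function of $k$ is concave, with slope $\log\sigma_j(X)$ on $[j-1,j]$.

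Let $z_1,\dots,z_\ell:[0,T]\to\R^n$ be continuous. Applying $\det(I_n+K)=1+\sum_{j=1}^n\tr K^{(j)}$ and the Cauchy--Binet formula to Riemann sums gives
\begin{multline}\label{eq:CB}
\det\Big(I_n+\int_0^T\sum_{l=1}^\ell z_lz_l^\T\,ds\Big)=1+\sum_{j=1}^n\frac1{j!}\sum_{l_1,\dots,l_j}\\
\int_{[0,T]^j}\big|[z_{l_1}(s_1)\ \cdots\ z_{l_j}(s_j)]^{(j)}\big|^2\,ds_1\cdots ds_j .
\end{multline}

\subsection{$k$-contraction and dual metrics}

Consider $\dot x=F(x)$, where $F:\R^n\to\R^n$ is $C^1$, with Jacobian $J$ and flow $\varphi_t$. The state space is a nonempty closed set $\Omega\subseteq\R^n$ such that solutions starting in $\Omega$ exist and remain in $\Omega$ for all $t\ge0$. Continuous functions on $\Omega$ are tacitly extended continuously to $\R^n$. Let $X_t(x):=\frac{\partial}{\partial x}\varphi_t(x)$. The system is \emph{$k$-contracting} with rate $\eta>0$ and overshoot $M\ge1$ if
\[
\omega_k(X_t(x))\le Me^{-\eta t}\quad\text{for all }x\in\Omega,\ t\ge0 .
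\]
For integer $k$, this is the property established in~\cite{OSM}.

For a function $q$ of the state, let $\dot q(x):=\frac d{dt}q(\varphi_t(x))|_{t=0}$. A \emph{dual metric} is a symmetric $C^1$ matrix function $Q$ with $q_1I_n\preceq Q\preceq q_2I_n$ on $\Omega$, for some $q_2\ge q_1>0$. For a scalar function $\nu$, define
\[
\cL_\nu Q:=-\dot Q+JQ+QJ^\T+2\nu Q .
\]

\begin{Lemma}\label{lem:vol}
Let $Q\succ0$ and $\cL_\nu Q\preceq DD^\T$ on $\Omega$. Let $W(t):=X_t(x)W_0$, where $x\in\Omega$ and $W_0\in\R^{n\times j}$ has rank $j$. Then, along the solution from $x$,
\[
\frac d{dt}\log\det(W^\T Q^{-1}W)\le\tr(D^\T Q^{-1}D)-2j\nu .
\]
\end{Lemma}

\begin{IEEEproof}
Let $P:=Q^{-1}$ and $V:=W^\T PW$. Since $\dot P+PJ+J^\T P=P(\cL_0Q)P$, we have $\dot V\preceq W^\T PDD^\T PW-2\nu V$. Hence
\[
\tr(V^{-1}\dot V)\le\tr(D^\T PWV^{-1}W^\T PD)-2j\nu .
\]
The matrix $P^{1/2}WV^{-1}W^\T P^{1/2}$ is an orthogonal projection, so $PWV^{-1}W^\T P\preceq P$.
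\end{IEEEproof}

We will need to bound volumes of all dimensions at once. For continuous functions $\nu,h$ and a constant $c$, consider the estimate
\begin{equation}\label{eq:star}
\log\omega_j(X_t(x))\le c+\int_0^t\big(h+(k-j)\nu\big)(\varphi_s(x))\,ds
\end{equation}
for all $x\in\Omega$, $t\ge0$ and $j=0,\dots,n$. If it holds with $h\equiv-\eta<0$ for $j=\lfloor k\rfloor$ and $j=\lceil k\rceil$, then interpolation cancels $\nu$, and the system is $k$-contracting with rate $\eta$. The next lemma goes in the opposite direction. For $S>0$, let
\begin{align*}
h_{S,\nu}&:=\max_{0\le j\le n}\big\{S^{-1}\log\omega_j(X_S)+(j-k)\nu\big\},\\
\nu_S&:=-S^{-1}\log\sigma_{\lceil k\rceil}(X_S).
\end{align*}

\begin{Lemma}\label{lem:window}
Suppose that $\|J\|\le L$ on $\Omega$. For every continuous $\nu$, \eqref{eq:star} holds with $h=h_{S,\nu}$ and $c=3nLS$. Also, on $\Omega$,
\begin{equation}\label{eq:nuS}
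|\nu_S|\le L,\qquad h_{S,\nu_S}=S^{-1}\log\omega_k(X_S).
\end{equation}
\end{Lemma}

\begin{IEEEproof}
The function $a(t,x):=\log\omega_j(X_t(x))$ vanishes at $t=0$ and is $nL$-Lipschitz in $t$. Let $N:=\lfloor t/S\rfloor$. For every $s\in[0,S]$, submultiplicativity gives
\begin{align*}
a(t,x)&\le a(s+NS,x)+nLS\\
&\le\sum_{i=0}^{N-1}a(S,\varphi_{s+iS}(x))+2nLS .
\end{align*}
Averaging over $s$ turns the sum into $S^{-1}\int_0^{NS}a(S,\varphi_s(x))\,ds$. Extending this integral to $[0,t]$ costs at most $nLS$, and \eqref{eq:star} follows. The bound on $\nu_S$ holds as $\|X_S^{\pm1}\|\le e^{LS}$. Finally, the concave function $j\mapsto S^{-1}\log\omega_j(X_S)$ has slope $-\nu_S$ on $[\lceil k\rceil-1,\lceil k\rceil]$, which contains $k$. This gives the identity in \eqref{eq:nuS}.
\end{IEEEproof}

\subsection{Smoothing}

Call $q$ \emph{regular} if $q$ and $\dot q$ exist and are continuous on an open neighborhood of $\Omega$. The following fact is standard (cf.~\cite{Wil}).

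\begin{Lemma}\label{lem:smooth}
If $q$ is regular and $\eps>0$, then there is a $C^\infty$ function $\tilde q$ on $\R^n$ with $|\tilde q-q|+|\nabla\tilde q^\T F-\dot q|\le\eps$ on $\Omega$. If $\Omega$ is compact, then $\tilde q$ may be a polynomial.
\end{Lemma}

\begin{IEEEproof}
Using a locally finite partition of unity, and allowing an error $2^{-i}\eps$ in the $i$th piece, we may assume that $q$ has compact support. By Liouville's formula, $\int\dot q\phi=-\int q\dv(\phi F)$ for every test function $\phi$. For a standard mollifier $\rho_\delta$, the value of $\nabla(q*\rho_\delta)^\T F-\dot q*\rho_\delta$ at $x$ is therefore
\[
\int(q(y)-q(x))\dv_y\big[(F(y)-F(x))\rho_\delta(x-y)\big]\,dy .
\]
The divergence is supported in $|y-x|\le\delta$. Its $L_1$ norm stays bounded as $\delta\to0$, uniformly for $x$ in a compact set. Thus the integral tends to zero uniformly, and we take $\tilde q=q*\rho_\delta$. The last claim holds since polynomials are $C^1$-dense on a closed ball.
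\end{IEEEproof}

\section{Generalized Lurie systems}\label{sec:gls}

A GLS is the loop
\[
\dot x=f(x,u),\qquad y=g(x),\qquad u=-\Phi(y),
\]
with $x\in\R^n$, $u\in\R^m$, $y\in\R^p$, and $f,g,\Phi$ of class $C^1$. From here on, $F(x):=f(x,-\Phi(g(x)))$. Write $A:=\frac{\partial f}{\partial x}$, $B:=\frac{\partial f}{\partial u}$, $C:=\frac{\partial g}{\partial x}$ and $J_\Phi:=\frac{\partial\Phi}{\partial y}$. Evaluating these in closed loop gives
\[
J=A-BJ_\Phi C .
\]

We recall the result to be improved. Let $\Theta(x)$ be $C^1$, with $\Theta$ and $\Theta^{-1}$ bounded. Put $\tilde B:=\Theta B$, $\tilde C:=C\Theta^{-1}$ and $\tilde J_{ol}:=(\Theta A+\dot\Theta)\Theta^{-1}$, where $\dot\Theta$ is taken along $f(x,u)$. Let
\[
H:=\tilde J_{ol}+\tilde J_{ol}^\T+\tilde B\tilde B^\T+\tilde C^\T\tilde C,
\]
and let $G$ be either $\tilde B(J_\Phi J_\Phi^\T-I_m)\tilde B^\T$ or $\tilde C^\T(J_\Phi^\T J_\Phi-I_p)\tilde C$. By~\cite[Thm.~1]{OSM}, if $k$ is an integer, $\eta_1+\eta_2>0$, and
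\begin{equation}\label{eq:OSM}
\sum_{i=1}^k\lambda_i(H)\le-\eta_1,\qquad\sum_{i=1}^k\lambda_i(G)\le-\eta_2
\end{equation}
for all $x,u$, then the GLS is $k$-contracting with rate $(\eta_1+\eta_2)/2$.

This condition is not necessary. Indeed, $H+G\succeq\tilde J_{ol}+\tilde J_{ol}^\T$, so it cannot detect $k$-contraction that is created by the feedback. For example, if $f=x+u$, $g=x$ and $\Phi(y)=2y$, then it fails at $(x,u)=(0,0)$ for all $\Theta$ and $k$, although the closed loop is $\dot x=-x$.

It is also not convex. Take $n=4$, $k=2$, $B=0$, $C=0$, and $A=\diag(A_0,A_0)$ with $A_0=\left[\begin{smallmatrix}-1&1\\0&-1\end{smallmatrix}\right]$. For a constant $P:=\Theta^\T\Theta=\diag(p_1,\dots,p_4)$, it reads
\[
\sqrt{p_1/p_2}+\sqrt{p_3/p_4}<4 .
\]
This holds for $P=\diag(8,1,1,1)$ and $P=\diag(1,1,8,1)$, but not for their mean. The choices $P^{-1}=\diag(1,8,1,1)$ and $P^{-1}=\diag(1,1,1,8)$ show the same for the variable $P^{-1}$. This example applies equally to the condition in~\cite{MP}.

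\section{Main results}

Fix $\bar\nu>0$. We call a continuous weight $D:\R^n\to\R^{n\times\ell}$ \emph{$\bar\nu$-admissible} if it is bounded on $\Omega$ and $\cL_{\bar\nu}Q_0\preceq DD^\T$ on $\Omega$ for some dual metric $Q_0$. This requirement does not involve $k$.

\begin{Lemma}\label{lem:adm}
Suppose that $\|J\|\le L$ on $\Omega$. Then $D=I_n$ is $\bar\nu$-admissible for every $\bar\nu$. The weight $D=B$ is $\bar\nu$-admissible if $B$ and $J_\Phi C$ are bounded on $\Omega$ and
\begin{equation}\label{eq:ccm}
-\dot Q_p+AQ_p+Q_pA^\T+2\rho Q_p\preceq BB^\T\quad\text{on }\Omega
\end{equation}
for some dual metric $Q_p$ and some $\rho>\bar\nu$. If $(A,B)$ is constant and controllable, then \eqref{eq:ccm} is solvable for all large $\rho$.
\end{Lemma}

Inequality \eqref{eq:ccm} is the control contraction condition of~\cite{MS} for the plant.

\begin{IEEEproof}
For $D=I_n$, take $Q_0=I_n/(2L+2\bar\nu)$. For $D=B$, let $K:=J_\Phi C$ and $Q_0:=sQ_p$. Completing a square gives
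\[
\cL_{\bar\nu}Q_0\preceq(s+\tfrac12)BB^\T-2s(\rho-\bar\nu)Q_p+2s^2Q_pK^\T KQ_p ,
\]
and this is $\preceq BB^\T$ for small $s>0$. In the constant case, the controllability Gramian of $(-A-\rho I_n,B)$ solves \eqref{eq:ccm} for $\rho>\|A\|$.
\end{IEEEproof}

\subsection{A necessary and sufficient condition}

Given a weight $D$, a scalar function $\nu$, and $\eta\in\R$, consider the inequalities
\begin{align}
-\dot Q+(A-BJ_\Phi C)Q+Q(A-BJ_\Phi C)^\T&\nonumber\\
{}+2\nu Q&\preceq DD^\T,\label{eq:lyap}\\
\tr(D^\T Q^{-1}D)-2k\nu+\dot v&\le-2\eta .\label{eq:trace}
\end{align}
A \emph{solution} is a dual metric $Q$ and a $C^1$ function $v$, bounded on $\Omega$, that satisfy them on $\Omega$. By a Schur complement, \eqref{eq:trace} holds iff there is a symmetric $Z(x)$ with
\[
\begin{bmatrix}Z&D^\T\\D&Q\end{bmatrix}\succeq0,\qquad\tr Z-2k\nu+\dot v\le-2\eta .
\]
Thus, for given $D$ and $\nu$, we have LMIs in $(Q,Z,v,k,\eta)$.

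\begin{Theorem}\label{thm:main}
\emph{(a)} If \eqref{eq:lyap}--\eqref{eq:trace} have a solution for some continuous $D,\nu$ and some $\eta>0$, then the GLS is $k$-contracting with rate $\eta$.

For the remaining parts, suppose that $\|J\|\le L$ on $\Omega$, and fix $\bar\nu>L$ and any $\bar\nu$-admissible weight $D$.

\emph{(b)} If the GLS is $k$-contracting with rate $\eta_0$ and overshoot $M$, then \eqref{eq:lyap}--\eqref{eq:trace} have a solution for every $\eta<\eta_0$, with $\nu=\nu_S$ for any $S>\log M/(\eta_0-\eta)$. If $\Omega$ is compact, then $\nu,Q,v$ can instead be chosen to be polynomials.

\emph{(c)} For a continuous $\nu$ with $\sup_\Omega|\nu|<\bar\nu$, let $\eta^*(\nu)$ be the supremum of the $\eta\in\R$ for which a solution exists. Then $\eta^*$ is concave, is $n$-Lipschitz in the supremum norm, and is the same for all $\bar\nu$-admissible weights.
\end{Theorem}

The main step in the proof is the following construction.

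\begin{Lemma}\label{lem:key}
Suppose that $\|J\|\le L$ on $\Omega$ and that $D$ is $\bar\nu$-admissible. Let \eqref{eq:star} hold, with $h$ bounded on $\Omega$ and $\sup_\Omega|\nu|<\bar\nu$. Then for every $\eps>0$ there are $\delta>0$, a dual metric $Q$, and a $C^1$ function $v$, bounded on $\Omega$, such that on $\Omega$
\begin{equation}\label{eq:key}
\begin{aligned}
\cL_\nu Q&\preceq DD^\T-\delta I_n,\\
\tr(D^\T Q^{-1}D)-2k\nu+\dot v&\le2h+\eps .
\end{aligned}
\end{equation}
For $D=I_n$, the bounds on $Q$, $Q^{-1}$ and $v$ can be chosen to depend only on $n,L,\bar\nu,c,\eps$ and a bound on $|h|$.
\end{Lemma}

\begin{IEEEproof}
\emph{Step 1: a family of solutions of the Lyapunov inequality.} Let $Q_0$ be as in the definition of admissibility. Let $Y_t(x):=X_t(x)\exp\int_0^t\nu(\varphi_s(x))\,ds$, the transition matrix of $J+\nu I_n$. Omitting the argument $x$, define
\begin{align*}
R_\tau&:=Y_\tau^{-1}Q_0(\varphi_\tau)Y_\tau^{-\T},\\
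\Gamma_\tau&:=\int_0^\tau Y_s^{-1}(DD^\T)(\varphi_s)Y_s^{-\T}ds,\qquad Q_\tau:=R_\tau+\Gamma_\tau .
\end{align*}
On $\Omega$ we have
\begin{align}
\partial_\tau Q_\tau&=Y_\tau^{-1}(DD^\T-\cL_\nu Q_0)(\varphi_\tau)Y_\tau^{-\T}\nonumber\\
&\succeq2\big(\bar\nu-\sup\nolimits_\Omega|\nu|\big)R_\tau,\label{eq:mono}
\end{align}
so $Q_\tau\succeq Q_0$ for $\tau\ge0$. The identity $Y_{\tau+s}=Y_\tau(\varphi_s)Y_s$ gives
\begin{equation}\label{eq:shift}
\begin{aligned}
R_\tau(\varphi_s)&=Y_sR_{\tau+s}Y_s^\T,\\
Q_\tau(\varphi_s)&=Y_s(Q_{\tau+s}-\Gamma_s)Y_s^\T .
\end{aligned}
\end{equation}
Differentiating the second line at $s=0$ yields
\begin{equation}\label{eq:LQ}
\cL_\nu Q_\tau=DD^\T-\partial_\tau Q_\tau .
\end{equation}
Next, let
\[
\psi_\tau:=\log\frac{\det Q_\tau}{\det R_\tau},\qquad
\chi_\tau:=\psi_\tau-2\int_0^\tau(h+k\nu)(\varphi_s)\,ds .
\]
By \eqref{eq:shift}, $\psi_\tau(\varphi_s)=\log\det(Q_{\tau+s}-\Gamma_s)-\log\det R_{\tau+s}$. Hence $\dot\psi_\tau=\partial_\tau\psi_\tau-\tr(D^\T Q_\tau^{-1}D)$, and
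\begin{equation}\label{eq:chi}
\tr(D^\T Q_\tau^{-1}D)-2k\nu+\dot\chi_\tau=2h+\partial_\tau\chi_\tau .
\end{equation}

\emph{Step 2: an upper bound on $\chi_T$.} Fix $x\in\Omega$ and $T>0$, and write $Y(t,s):=Y_tY_s^{-1}$. Then $e^{\psi_T}=\det(I_n+R_T^{-1}\Gamma_T)$ is the determinant in \eqref{eq:CB}, where the $z_l(s)$ are the columns of $Q_0(\varphi_T)^{-1/2}Y(T,s)D(\varphi_s)$. Applying \eqref{eq:star} at the point $\varphi_s(x)$ gives, for $0\le s\le t$ and $i=0,\dots,n$,
\begin{equation}\label{eq:Y}
\omega_i(Y(t,s))\le\exp\Big(c+\int_s^t(h+k\nu)(\varphi_r)\,dr\Big).
\end{equation}
The right-hand side does not depend on $i$.

Consider one of the parallelotopes in \eqref{eq:CB}. Order its edges so that $s_1\le\dots\le s_j$, and put $s_0:=0$, $s_{j+1}:=T$. It is built as follows: for $i=1,\dots,j$, append a column of $D(\varphi_{s_i})$ as the $i$th edge, and apply $Y(s_{i+1},s_i)$ to all $i$ edges; at the end, apply $Q_0(\varphi_T)^{-1/2}$. Appending an edge multiplies the volume by at most its length. With $b:=\sup_\Omega\|Q_0^{-1/2}\|\sup_\Omega\|D\|$, the volume is thus at most
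\[
b^j\prod_{i=0}^j\omega_i(Y(s_{i+1},s_i))\le b^je^{(j+1)c}\exp\int_0^T(h+k\nu)(\varphi_s)\,ds .
\]
For $j=0$, the right-hand side also bounds the term $1$ in \eqref{eq:CB}, by \eqref{eq:Y} with $i=0$. Squaring and summing over $j\le n$ gives
\begin{equation}\label{eq:log}
\chi_T\le2c+n\log\big(1+\ell b^2e^{2c}T\big)\quad\text{on }\Omega .
\end{equation}

\emph{Step 3: averaging.} Choose $T$ so that the right-hand side of \eqref{eq:log} is at most $\eps T/2$, and set
\[
Q:=\frac1T\int_0^TQ_\tau\,d\tau,\qquad v:=\frac1T\int_0^T\chi_\tau\,d\tau .
\]
On $\Omega$ we have $\|Y_\tau^{\pm1}\|\le e^{(L+\bar\nu)T}$ for $\tau\in[0,T]$, so $Q$, $Q^{-1}$ and $v$ are bounded. By \eqref{eq:mono} and \eqref{eq:LQ}, $\cL_\nu Q\preceq DD^\T-2\delta I_n$ for some $\delta>0$. The map $Q\mapsto\tr(D^\T Q^{-1}D)$ is convex and $\chi_0=0$, so averaging \eqref{eq:chi} gives
\[
\tr(D^\T Q^{-1}D)-2k\nu+\dot v\le2h+\chi_T/T\le2h+\eps/2 .
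\]
The formulas for $Q$ and $v$ make sense on the open set of points whose solutions exist on $[0,T]$ and stay where $Q_0\succ0$. By \eqref{eq:LQ} and \eqref{eq:chi}, both functions are regular. Since $J,\nu,D,Q,Q^{-1}$ are bounded on $\Omega$, sufficiently close smooth approximations from Lemma~\ref{lem:smooth} satisfy \eqref{eq:key}. For $D=I_n$, take $Q_0=I_n/(2L+2\bar\nu)$. Then $b$, $T$, and hence the bounds on $Q,Q^{-1},v$, depend only on the listed quantities.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Thm.~\ref{thm:main}]
(a) By Lemma~\ref{lem:vol} and \eqref{eq:trace},
\[
\frac d{dt}\big(\log\det(W^\T Q^{-1}W)+v\big)\le-2\eta+2(k-j)\nu .
\]
This also holds for $j=0$, with the logarithm omitted, because the trace in \eqref{eq:trace} is nonnegative. The ratio $\det(W^\T Q^{-1}W)/\det(W^\T W)$ lies in $[q_2^{-j},q_1^{-j}]$. Integrating, and maximizing over $W_0$ with orthonormal columns, gives \eqref{eq:star} with $h\equiv-\eta$ and $c=\frac n2\log(q_2/q_1)+\sup_\Omega|v|$. This proves (a).

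(b) By Lemma~\ref{lem:window}, \eqref{eq:star} holds with $\nu=\nu_S$ and the constant $h=-\eta_0+S^{-1}\log M<-\eta$. Also, $|\nu_S|\le L<\bar\nu$. Lemma~\ref{lem:key} with $\eps=-\eta-h$ gives a solution in which both inequalities hold with a uniform margin. On a compact set, this margin allows polynomial approximation of $\nu$, $Q$ and $v$.

(c) The proof of (a) derives \eqref{eq:star} for any real $\eta$. Together with Lemma~\ref{lem:key}, it shows that $\eta^*(\nu)$ is the supremum of the $\eta$ for which \eqref{eq:star} holds with $h\equiv-\eta$ and some $c$. This supremum is finite, as $J$ and $\nu$ are bounded. Estimate \eqref{eq:star} does not involve $D$, it is affine in $(\nu,\eta,c)$, and $|k-j|\le n$. The three claims follow.
\end{IEEEproof}

\begin{Remark}
Part (a) contains \cite[Thm.~1]{OSM}, with the same rate. Suppose that \eqref{eq:OSM} holds, and let $K:=H+G$, evaluated in closed loop. Take $Q:=(\Theta^\T\Theta)^{-1}$, $v:=0$, and
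\[
\nu:=-\lambda_k(K)/2,\qquad D:=\Theta^{-1}(K+2\nu I_n)_+^{1/2}.
\]
Completing a square gives $\Theta(\cL_0Q)\Theta^\T\preceq K$, so \eqref{eq:lyap} holds. The left-hand side of \eqref{eq:trace} equals $\sum_{i=1}^k\lambda_i(K)\le-\eta_1-\eta_2$. Thus the eigenvalue condition amounts to letting $D$ and $\nu$ vary with the metric. Part (b) shows that, for a bounded Jacobian, nothing is lost by fixing $D$.
\end{Remark}

\begin{Remark}\label{rem:split}
As in \eqref{eq:OSM}, the plant and the feedback can be treated separately. Using a symmetric multiplier $\Xi(x)$ of order $m+p$, as in~\cite{Sch}, consider the LMIs
\begin{gather}
\begin{bmatrix}\Lambda&-QC^\T\\-CQ&0\end{bmatrix}+\begin{bmatrix}B&0\\0&I_p\end{bmatrix}\Xi\begin{bmatrix}B&0\\0&I_p\end{bmatrix}^\T\preceq0,\label{eq:plant}\\
\begin{bmatrix}I_m&J_\Phi\end{bmatrix}\Xi\begin{bmatrix}I_m&J_\Phi\end{bmatrix}^\T\succeq0,\label{eq:fb}
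\end{gather}
where $\Lambda:=-\dot Q+AQ+QA^\T+2\nu Q-DD^\T$. Multiplying \eqref{eq:plant} by $[I_n\ \ BJ_\Phi]$ and its transpose shows that they imply \eqref{eq:lyap}.

If $C$ is bounded on $\Omega$, then the solution in part (b) satisfies them for $\Xi=-\rho[J_\Phi^\T\ \ {-I_p}]^\T[J_\Phi^\T\ \ {-I_p}]$ with $\rho$ large. Indeed, \eqref{eq:fb} holds with equality. By \eqref{eq:key}, the quadratic form of \eqref{eq:plant} at $(\xi,\,J_\Phi^\T B^\T\xi+e)$ is at most $-\delta|\xi|^2-2\xi^\T QC^\T e-\rho|e|^2$. This is nonpositive when $\rho\delta\ge\sup_\Omega\|CQ\|^2$.
\end{Remark}

\begin{Remark}\label{rem:nu}
A constant $\nu$ is not always enough. Let $\dot x_1=(2+\cos x_1)\sin x_1$ and $\dot x_i=-\frac12(5+3\cos x_1)x_i$ for $i=2,3$, on $\Omega=[0,\pi]\times\{0\}^2$. There $J$ is diagonal, and any two of its diagonal entries sum to at most $-1$, so the system is $2$-contracting. The spectra at the two equilibria are $(3,-4,-4)$ and $(-1,-1,-1)$. For $k=2$ and $h\equiv-\eta<0$, \eqref{eq:star} forces $\nu>3$ at the first ($j=1$) and $\nu<3$ at the second ($j=3$).
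\end{Remark}

\subsection{A jointly convex condition}

By Thm.~\ref{thm:main}(c), the search for $\nu$ is a concave maximization, but \eqref{eq:lyap} still contains the product $\nu Q$. We remove it by using several constant values of $\nu$ and mixing them with slowly varying weights. The mixing is written in the perspective form used in disjunctive programming~\cite{CS}.

Fix $\eps>0$ and a list of constants $\nu_i\in\R$, $\kappa_i\ge1$, $i=1,\dots,N$. The unknowns are $C^1$ functions $\alpha_i$, $Q_i=Q_i^\T$ and $v$, and the conditions on $\Omega$ are
\begin{subequations}\label{eq:joint}
\begin{gather}
\alpha_i>0,\qquad\sum_i\alpha_i=1,\qquad\kappa_i|\dot\alpha_i|\le\eps\alpha_i,\label{eq:ja}\\
e^{-\kappa_i}\alpha_iI_n\preceq Q_i\preceq e^{\kappa_i}\alpha_iI_n,\label{eq:jb}\\
-\dot Q_i+JQ_i+Q_iJ^\T+2\nu_iQ_i\preceq\alpha_iI_n,\label{eq:jc}\\
\sum_i\big(\alpha_i^2\tr Q_i^{-1}-2k\nu_i\alpha_i\big)+\dot v\le-2\eta-2k\eps .\label{eq:jd}
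\end{gather}
\end{subequations}
Replace $\alpha_i^2\tr Q_i^{-1}$ by $\tr Z_i$, subject to $\left[\begin{smallmatrix}Z_i&\alpha_iI_n\\\alpha_iI_n&Q_i\end{smallmatrix}\right]\succeq0$. Then \eqref{eq:joint} becomes a system of $O(N)$ LMIs of order at most $2n$, affine in all the unknowns and in $\eta$.

\begin{Theorem}\label{thm:joint}
Suppose that $\Omega$ is compact.

\emph{(a)} If \eqref{eq:joint} is feasible with $\eta>0$, then the GLS is $k$-contracting with rate $\eta$.

\emph{(b)} Let $0<\eps\le L$ and $M\ge1$. There is a list with $N\le39(L/\eps)^3$, depending only on $n,L,M,\eps$, with the following property. If $\|J\|\le L$ on $\Omega$ and the GLS is $k$-contracting with rate $\eta_0$ and overshoot $M$, then \eqref{eq:joint} has a polynomial solution with $\eta=\eta_0-10n\eps$, in which all the inequalities are strict.
\end{Theorem}

Since $\eta_0\le kL$, one may take $\eps=\eta_0/(20n)$. Hence a GLS is $k$-contracting on a compact $\Omega$ iff \eqref{eq:joint} is feasible for some $\eps,\eta>0$ and some list.

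\begin{IEEEproof}
We use the identity
\begin{equation}\label{eq:prod}
\cL_\nu(\alpha Q)=\alpha\cL_\nu Q-\dot\alpha Q .
\end{equation}

(a) Let $\bar Q_i:=Q_i/\alpha_i$. By \eqref{eq:ja}, \eqref{eq:jc} and \eqref{eq:prod}, $\cL_{\nu_i-\eps/2}\bar Q_i\preceq I_n$. For $W$ as in Lemma~\ref{lem:vol}, the functions $\gamma_i:=\log\det(W^\T\bar Q_i^{-1}W)$ therefore satisfy
\[
\dot\gamma_i\le\tr\bar Q_i^{-1}-2j\nu_i+j\eps .
\]
By \eqref{eq:jb}, $|\gamma_i-\log\det(W^\T W)|\le j\kappa_i$. As $\sum_i\dot\alpha_i=0$, \eqref{eq:ja} gives $\sum_i\dot\alpha_i\gamma_i\le j\eps$. Using \eqref{eq:jd},
\[
\frac d{dt}\Big(\sum_i\alpha_i\gamma_i+v\Big)\le-2\eta+2(k-j)\Big(\sum_i\alpha_i\nu_i-\eps\Big).
\]
Integration gives \eqref{eq:star} for $j\ge1$, with $h\equiv-\eta$ and $\nu=\sum_i\alpha_i\nu_i-\eps$. This proves (a).

(b) The weights have to vary slowly, whereas the best value of $\nu$ may vary on any time scale. We therefore build one certificate for each of many time scales, and show that their losses form a telescoping sum.

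\emph{Step 1: setup.} Multiply $F$ by a smooth, compactly supported function that equals one near $\Omega$. This changes nothing on $\Omega$, and makes all the functions below well defined near $\Omega$. All inequalities are meant on $\Omega$. Write $a\lesssim a'$ if $a+\dot w\le a'$ for some regular $w$. This relation is transitive and is preserved by convex combinations with constant coefficients. For a continuous $a$, let $\langle a\rangle_S:=S^{-1}\int_0^Sa(\varphi_s)\,ds$. Then $\langle a\rangle_S-a=\dot w$ for $w=S^{-1}\int_0^S(S-s)a(\varphi_s)\,ds$, so
\begin{equation}\label{eq:avg}
a\lesssim\langle a\rangle_S\lesssim a .
\end{equation}

The index $\mu$ ranges over $\eps\mathbb Z\cap[-L,L]$, a set of $N_1$ points with $3\le N_1\le3L/\eps$. We have $|h_{S,\mu}|\le2nL$. Let $S_0:=(1+\log M)/\eps$. Choosing $\mu$ within $\eps$ of $\nu_S(x)$, and using \eqref{eq:nuS}, gives
\begin{equation}\label{eq:min}
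\min_\mu h_{S,\mu}\le-\eta_0+2n\eps\quad\text{for all }S\ge S_0 .
\end{equation}
Steps 2 and 3 start from a horizon $S=S_r$ and produce the next one, $S'=S_{r+1}$.

\emph{Step 2: metrics and weights at one scale.} Apply Lemmas~\ref{lem:window} and~\ref{lem:key} with $D=I_n$, $\bar\nu=2L$ and $\nu\equiv\mu$. We obtain $\bar Q_\mu$, $v_\mu$, and a constant $\kappa\ge1$ that depends only on $n,L,S,\eps$, such that
\begin{gather*}
e^{-\kappa}I_n\prec\bar Q_\mu\prec e^\kappa I_n,\qquad|v_\mu|\le\kappa,\qquad\cL_\mu\bar Q_\mu\prec I_n,\\
\tr\bar Q_\mu^{-1}-2k\mu+\dot v_\mu\le2h_{S,\mu}+\eps .
\end{gather*}
We use exponential weights, as in online prediction~\cite{CL}. Let $\beta:=\eps^{-1}\log N_1$, $U:=16nL\beta\kappa/\eps$, and
\begin{gather*}
a_\mu:=\frac1U\int_0^\infty e^{-s/U}h_{S,\mu}(\varphi_s)\,ds,\\
\zeta:=-\frac1\beta\log\sum_\mu e^{-\beta a_\mu},\qquad\pi_\mu:=e^{\beta(\zeta-a_\mu)} .
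\end{gather*}
These functions are regular, and
\[
\sum_\mu\pi_\mu=1,\quad U\dot a_\mu=a_\mu-h_{S,\mu},\quad\dot\zeta=\sum_\mu\pi_\mu\dot a_\mu .
\]
As $|a_\mu|\le2nL$, both $|\dot a_\mu|$ and $|\dot\zeta|$ are at most $4nL/U$. Thus
\begin{equation}\label{eq:slow}
\kappa|\dot\pi_\mu|\le\eps\pi_\mu/2 .
\end{equation}
Furthermore,
\begin{align*}
\sum_\mu\pi_\mu h_{S,\mu}+U\dot\zeta&=\sum_\mu\pi_\mu a_\mu=\zeta-\frac1\beta\sum_\mu\pi_\mu\log\pi_\mu\\
&\le\min_\mu a_\mu+\eps .
\end{align*}
Let $\Psi_r:=\sum_\mu\pi_\mu(\tr\bar Q_\mu^{-1}-2k\mu)$. By \eqref{eq:slow}, $\sum_\mu\dot\pi_\mu v_\mu\le\eps$. Adding the derivative of $\sum_\mu\pi_\mu v_\mu+2U\zeta$ to $\Psi_r$ therefore gives
\begin{equation}\label{eq:Psi}
\Psi_r\lesssim2\min_\mu a_\mu+4\eps .
\end{equation}

\emph{Step 3: comparison with the next scale.} Let $S':=nL(4U+3N_1S)/\eps$, so $S'\ge S$. Since $a_\mu-h_{S,\mu}=U\dot a_\mu$, we have $\langle a_\mu-h_{S,\mu}\rangle_{S'}\le4nLU/S'\le\eps$. By Lemma~\ref{lem:window} with $t=S'$,
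\[
d_\mu:=\langle h_{S,\mu}\rangle_{S'}-h_{S',\mu}+\eps/N_1\ge0 .
\]
Put $E_r:=\sum_\mu h_{S_r,\mu}$. Using \eqref{eq:avg} and \eqref{eq:min},
\begin{align*}
\min_\mu a_\mu&\lesssim\big\langle\min_\mu a_\mu\big\rangle_{S'}\le\min_\mu\langle h_{S,\mu}\rangle_{S'}+\eps\\
&\le\min_\mu h_{S',\mu}+\sum_\mu d_\mu+\eps\\
&\lesssim-\eta_0+2n\eps+2\eps+E_r-E_{r+1} .
\end{align*}
Combining this with \eqref{eq:Psi},
\begin{equation}\label{eq:tele}
\Psi_r\lesssim-2\eta_0+12n\eps+2(E_r-E_{r+1}) .
\end{equation}

\emph{Step 4: averaging over scales.} Run Steps 2 and 3 for $r=0,\dots,N_2-1$, where $N_2:=\lceil4LN_1/\eps\rceil\le13(L/\eps)^2$. For each pair $i=(r,\mu)$, use the objects of round $r$ to set
\[
\nu_i:=\mu-\eps,\quad\kappa_i:=\kappa,\quad\alpha_i:=\pi_\mu/N_2,\quad Q_i:=\alpha_i\bar Q_\mu .
\]
The list $(\nu_i,\kappa_i)$ has $N_1N_2\le39(L/\eps)^3$ entries, and by induction on $r$ it depends only on $n,L,M,\eps$. By Step 2 and \eqref{eq:prod}, the inequalities in \eqref{eq:ja}--\eqref{eq:jc} hold strictly.

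The sum in \eqref{eq:jd} equals $N_2^{-1}\sum_r\Psi_r+2k\eps$. As $|E_0-E_{N_2}|\le4nLN_1\le n\eps N_2$, \eqref{eq:tele} shows that this sum is $\lesssim-2\eta_0+16n\eps$. The right-hand side of \eqref{eq:jd} is at least $-2\eta_0+18n\eps$. Hence \eqref{eq:jd} holds strictly for some regular $v$.

Finally, use Lemma~\ref{lem:smooth} to approximate $v$, the $Q_i$, and all but one of the $\alpha_i$ by polynomials, and define the last $\alpha_i$ by $\sum_i\alpha_i=1$. Since $\Omega$ is compact, the strict inequalities persist.
\end{IEEEproof}

\begin{Remark}
The constants $\kappa_i$ produced by this proof are very large, and we give no bound on the degrees of the polynomials. Thus Thm.~\ref{thm:joint}(b) bounds the number and the order of the LMIs, but does not provide a polynomial-time algorithm. Part (a) is valid for any list.
\end{Remark}

\section{Applications}

\subsection{Linear plants}

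Let $f=Ax+Bu$ with $(A,B)$ controllable, and $g=Cx$. If $\Phi$ is linear, then $J$ is constant. Applying Thm.~\ref{thm:main} with $\Omega=\{0\}$ and $D=B$ shows that the loop is $k$-contracting iff there are a number $\nu$ and a matrix $Q\succ0$ with
\[
JQ+QJ^\T+2\nu Q\preceq BB^\T,\qquad\tr(B^\T Q^{-1}B)<2k\nu .
\]
This special case is the classical minimum-energy identity for $J+\nu I_n$. Unlike the test in~\cite{Cecilia}, it has no constraints of indefinite inertia.

For a nonlinear $\Phi$, take constant $Q$ and $\nu$, $v=0$, and $\Xi=\rho\diag(I_m,-I_p)$ in Remark~\ref{rem:split}. If $Q\succ0$, $\tr(B^\T Q^{-1}B)<2k\nu$, and
\[
\begin{bmatrix}AQ+QA^\T+2\nu Q+(\rho-1)BB^\T&-QC^\T\\-CQ&-\rho I_p\end{bmatrix}\preceq0,
\]
then the loop is $k$-contracting on $\R^n$ for every $\Phi$ with $\|J_\Phi\|\le1$. This test is only sufficient, but for each $\nu$ it is a finite LMI problem whose size does not depend on $k$. If a term $-Kx$ is added to $u$, it remains an LMI in $Q$, $KQ$ and $\rho$, and so can be used for design.

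\subsection{Polynomial systems}

Let $f,g,\Phi$ be polynomial, and let the invariant set be $\Omega=\{x:b_l(x)\ge0,\ l=1,\dots,s\}$, where the $b_l$ are polynomials and $b_1=\rho^2-|x|^2$. Say that a symmetric polynomial matrix has an \emph{SOS representation} if it equals $V_0^\T V_0+\sum_lb_lV_l^\T V_l$ for some polynomial matrices $V_l$. Such a matrix is positive semidefinite on $\Omega$. Conversely, by the matrix version of Putinar's theorem~\cite{SH}, every symmetric polynomial matrix that is positive definite on $\Omega$ has such a representation.

\begin{Corollary}
In this setting, the GLS is $k$-contracting iff, for some $\eps,\eta,\delta>0$ and some list, there are polynomial $\alpha_i,Q_i,Z_i,v$ with $\sum_i\alpha_i=1$ such that each $\alpha_i-\delta$, and the slack of each inequality in the LMI form of \eqref{eq:joint}, has an SOS representation.
\end{Corollary}

\begin{IEEEproof}
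Sufficiency is Thm.~\ref{thm:joint}(a). For necessity, take the strict polynomial solution in Thm.~\ref{thm:joint}(b) with $\eps=\eta_0/(20n)$. Let $Z_i$ be a close polynomial approximation of $\alpha_i^2Q_i^{-1}+\delta I_n$, with $\delta$ small. All the slacks are then positive definite on $\Omega$.
\end{IEEEproof}

For fixed constants and degrees, this is a semidefinite program involving polynomial matrices of order at most $2n$ in $n$ variables, for every $k$.

\subsection{A biochemical control circuit}

The multi-stable circuit studied in~\cite{OSM} evolves on $\Omega=\R^3_+$. It can be written as the single-input plant
\[
\dot x_1=u,\qquad\dot x_2=x_1-3x_2,\qquad\dot x_3=x_2-3x_3,
\]
with $y=(x_1,x_3)$ and $\Phi(y)=\sin y_1+\frac12-\frac{1+y_2}{2+y_2}$, modified away from $\R^2_+$ so as to be $C^1$ everywhere. Take the rank-one weight $D=B$, and $Q=I_3/7$, $\nu=2$, $v=0$. With $s:=(2+x_3)^{-2}\in(0,1/4]$,
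\[
7(BB^\T-\cL_\nu Q)=\begin{bmatrix}3+2\cos x_1&-1&-s\\-1&2&-1\\-s&-1&2\end{bmatrix}.
\]
The lower $2\times2$ block is positive definite, and its Schur complement is $3+2\cos x_1-\frac23(1+s+s^2)\ge\frac18$. Thus \eqref{eq:lyap} holds, and \eqref{eq:trace} reads $7-4k\le-2\eta$. The circuit is therefore $k$-contracting for every real $k\in(7/4,3]$, and $2$-contracting with rate $1/2$.

\section{Conclusion}

For a GLS with a bounded closed-loop Jacobian, the sum of the $k$ largest eigenvalues can be replaced by a trace with a fixed weight, and the resulting condition is necessary and sufficient for $k$-contraction. It is convex in the metric for each choice of one scalar function. On a compact invariant set it can be made jointly convex, still without compounds.

Several questions remain: (1)~can the number and the size of the constants in Thm.~\ref{thm:joint} be reduced substantially? (2)~which systems admit certificates of low polynomial degree, or a constant $\nu$? and (3)~is there an exact convex test of similar size for $k$-contraction under a whole class of feedback functions?

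\end{document}
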